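# LIPSCHITZ CONTINUITY IN THE MEAN FOR SEMIALGEBRAIC MULTIFUNCTIONS WITH SMOOTH DATA

Claude

*Autonomous unpublished manuscript*

*Key words and phrases*: sub-Lipschitzian multifunctions, degenerate constraint systems, Hausdorff metric, limits of normal vectors, Thom's condition.

## 1. INTRODUCTION

Many of the feasible sets met in parametric optimization can be written as

$$\Gamma(v)=\{x\mid f_i(c(v),x)\le 0\ \ (1\le i\le s),\quad f_i(c(v),x)=0\ \ (s<i\le m)\},\tag{1.1}$$

where the $f_i$ are polynomials on $R^N\times R^n$ and the data $c(v)$ depend smoothly on a parameter $v$ in the cube $V=[0,1]^d$. Every finite system that is polynomial in $x$ with smooth coefficients is of this kind. To include semidefinite constraints, projections and sets of optimal solutions, we consider

$$\Gamma(v)=S(c(v)),\qquad c:V\to A,\tag{1.2}$$

where $A\subset R^N$ is compact and semialgebraic, and $S:A\rightrightarrows R^n$ has a semialgebraic graph and nonempty closed values. The mapping $c$ need not be analytic, so it may enter and leave the set of degenerate data infinitely often. We ask how fast the whole set $\Gamma(v)$ can move when no constraint qualification is available.

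Write $d_\Gamma(v,w)=\operatorname{dist}(\Gamma(v),w)$, and call a multifunction *continuous* if its distance function is continuous. For a nonempty compact $X\subset R^n$ and nonempty closed sets $D_1,D_2$, let

$$\rho_X(D_1,D_2)=\max_{w\in X}|\operatorname{dist}(D_1,w)-\operatorname{dist}(D_2,w)|.$$

Then $D_1\cap X\subset D_2+\rho_X(D_1,D_2)B$, where $B$ is the closed unit ball. If $X$ contains both sets, $\rho_X$ is their Hausdorff distance.

Rockafellar [18] showed that Aubin's pseudo-Lipschitzian property [1], and the sub-Lipschitzian property that he introduced himself, can be read off from $d_\Gamma$. He derived both from a constraint qualification. Mordukhovich [13] later found an exact criterion in terms of normal vectors. These results tell when the modulus of Lipschitz continuity is locally bounded. In degenerate systems it often is not, as the equation $x^3=v$ shows. One would then like to know whether it is integrable.

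Following Hajłasz's description of Sobolev functions [8], call a measurable function $\mu:V\to[0,\infty]$ a *modulus for $\Gamma$ on $X$* if

$$\rho_X(\Gamma(v_1),\Gamma(v_2))\le(\mu(v_1)+\mu(v_2))|v_1-v_2|\quad\text{for all }v_1\ne v_2.\tag{1.3}$$

Relative to $V_\lambda=\{v\mid\mu(v)\le\lambda\}$ this gives the sub-Lipschitzian inclusion

$$\Gamma(v_1)\cap X\subset\Gamma(v_2)+2\lambda|v_1-v_2|B\quad\text{for all }v_1,v_2\in V_\lambda.\tag{1.4}$$

We say that $\Gamma$ is *sub-Lipschitzian in the mean* if it has an integrable modulus on every compact $X$. When $d=1$, the *$X$-length* of $\Gamma$ is the supremum of $\sum_i\rho_X(\Gamma(t_{i-1}),\Gamma(t_i))$ over all partitions of the interval.

Continuity of $S$ does not ensure these properties, and no Hölder condition of order less than one does either. For a positive integer $j$, take

$$S(a)=\{x\in R\mid(a_2x-a_1)^2\ge a_2^{2j+2}\},\qquad |a_1|\le a_2\le1.\tag{1.5}$$

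Here $S(0)=R$, and otherwise $S(a)$ is the line with a hole of center $a_1/a_2$ and radius $a_2^j$. If $r=\max(a_2,b_2)$, then

$$\rho_X(S(a),S(b))\le C\min\{r^j,|a-b|/r\}\le C|a-b|^{j/(j+1)}.$$

But along the $C^\infty$ path $c(t)=e^{-1/t}(\sin(1/t),1)$ the hole crosses $[-1,1]$ infinitely often, and the length is infinite.

Our main result, theorem 2.1, identifies the obstruction exactly. The multifunction (1.2) is sub-Lipschitzian in the mean for every $C^\infty$ mapping $c$ if and only if $S$ is continuous and the limits of normals to its values satisfy a condition of Thom's type. The same condition is equivalent to finite length along all $C^\infty$ paths. When it holds, finitely many derivatives of $c$ suffice for each $X$, and the set excluded in (1.4) has measure $O(\lambda^{-p})$ for some $p>1$.

Necessity is proved in Section 2 and sufficiency in Sections 3 and 4. Section 5 verifies the criterion for continuous systems in which the constraint qualification fails at only finitely many points of each feasible set, and for all continuous convex-valued $S$. For convex-valued $S$ that are Hölder continuous of order $1/q$, with $q\ge2$ an integer, we find the sharp exponents: $2q-1$ derivatives, and $p=(2q-1)/(2q-2)$.

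Two lines of earlier work come closest. The first concerns multifunctions that are themselves semialgebraic. Daniilidis and Pang [6] proved that they are Lipschitzian in a local sense off a set of lower dimension. Daniilidis and Drusvyatskiy [5] proved that for one real parameter the modulus over a bounded set is locally integrable. This applies to (1.2) along semialgebraic paths, where no condition on normals is needed. Example (1.5) shows that smooth paths behave differently.

The second line allows smooth data but concerns finite sets. Ghisi and Gobbino [7] found the optimal Sobolev regularity of radicals, and Parusiński and Rainer [15, 16] that of the roots of monic polynomials. For finite sets our condition on normals is vacuous. The difficulty with general sets is that the fastest point of $\Gamma(v)$ may keep changing its place, so that estimates for the individual functions $d_\Gamma(\cdot,w)$ are not enough.

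## 2. THE CRITERION AND ITS NECESSITY

From now on $S$ and $A$ are as in (1.2). A unit vector $u$ is a *proximal normal* to $S(a)$ at $x$ if $x$ is a nearest point of $S(a)$ to $x+\tau u$ for some $\tau>0$. Let $\Lambda_0$ be the set of all such triples $(a,x,u)$, and put

$$\Lambda(a)=\{(x,u)\mid(a,x,u)\in\operatorname{cl}\Lambda_0\}.$$

We say that $S$ satisfies *Thom's condition at $a$* if $S(a)$ can be partitioned into finitely many semialgebraic $C^1$ manifolds $M$ such that

$$x\in M,\ (x,u)\in\Lambda(a)\quad\Longrightarrow\quad u\perp T_xM.\tag{2.1}$$

This is a version, for one fiber at a time, of the condition $(a_f)$ of stratification theory [19, 9]. It fails in (1.5), where $\Lambda(0)=[-1,1]\times\{-1,1\}$.

Lebesgue measure is denoted by $|E|$. Whenever an integer $k\ge2$ is under discussion, we write

$$p=k/(k-1).$$

THEOREM 2.1. Let $A$ be compact and semialgebraic, and let $S:A\rightrightarrows R^n$ be semialgebraic with nonempty closed values. The following are equivalent:

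(a) $S$ is continuous and satisfies Thom's condition at every point of $A$;

(b) for every compact $X$ there is an integer $k\ge2$ such that, for every $d$ and every $C^k$ mapping $c:[0,1]^d\to A$, the multifunction $S\circ c$ has a modulus $\mu$ on $X$ satisfying, for some constant $K$,

$$|\{v\mid\mu(v)>\lambda\}|\le K\lambda^{-p}\quad\text{for all }\lambda>0;\tag{2.2}$$

(c) $S\circ c$ is sub-Lipschitzian in the mean for every $C^\infty$ path $c:[0,1]\to A$;

(d) $S\circ c$ has finite $X$-length for every compact $X$ and every $C^\infty$ path $c:[0,1]\to A$.

When these hold, $K$ can be taken to depend only on $S$, $X$, $d$ and a bound for the derivatives of $c$ up to order $k$.

We use the standard facts of semialgebraic geometry [4]: quantifier elimination, semialgebraic selection, cell decomposition, analytic curve selection, and Puiseux expansion in one variable. A *family* always means a semialgebraic family, indexed by finitely many real parameters. Selections are made semialgebraically for all members at once. Constants $C$ may depend on a family but not on its members. Three facts are singled out.

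(S1) In a family of functions $f:T\to R$, with $T\subset[0,1]$ depending on the member, each domain splits into a bounded number of points and of open intervals on which $f$ is $C^2$ and monotone. Consequently $\int_T|f'|\le C\sup|f|$.

(S2) If $f$ is a bounded semialgebraic mapping on $(0,1)\times J$, where $J$ is an open interval, there are a positive integer $l$, a number $\varepsilon_0>0$ and a nondegenerate compact interval $J'\subset J$ such that $f(\varepsilon^l,s)$ extends analytically to a neighborhood of $[0,\varepsilon_0]\times J'$. This is Puiseux's theorem with a parameter [17].

(S3) A bounded, nowhere dense semialgebraic subset of $R^N$ is covered by finitely many sets, each of which is in suitable orthogonal coordinates the graph of a Lipschitzian semialgebraic function on $R^{N-1}$. This follows from decomposition into L-regular cells [11, 12] and McShane's extension formula.

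We also use an elementary observation. If $z$ is a Lipschitzian curve and $M$ is a $C^1$ manifold, then $z'(t)$ is tangent to $M$ for almost every $t$ with $z(t)\in M$. Indeed, this holds whenever $z'(t)$ exists and $t$ is not isolated among such times.

LEMMA 2.2. If Thom's condition fails at $a$, then $\Lambda(a)$ contains a semialgebraic $C^1$ curve $(x(s),u(s))$ along which $u\cdot x'\ne0$.

*Proof.* The argument is the usual one for isotropic sets (cf. [10, Section 8.3]). Suppose there is no such curve. Given a semialgebraic $C^1$ manifold $M\subset S(a)$, let $M'$ be the set of its points at which (2.1) fails.

If $M'$ had interior in $M$, we could select an offending vector $u(x)$ that is semialgebraic and $C^1$ on a relatively open subset of $M$. A semialgebraic curve in $M$ through a point $x$ of this subset, in a direction not orthogonal to $u(x)$, would contradict the supposition. Hence the closure of $M'$ has lower dimension than $M$.

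Now partition $S(a)$ into manifolds, remove these closures, and repeat the procedure on the part removed. After finitely many steps we have a partition satisfying (2.1). ∎

LEMMA 2.3. Let $\Gamma:[t_0,t_1]\rightrightarrows R^n$ have nonempty closed values.

(i) Suppose that on $(t_0,t_1)$ there are a $C^1$ curve $x(t)\in\Gamma(t)\cap X$ and a continuous choice of unit proximal normals $u(t)$ to $\Gamma(t)$ at $x(t)$. Then the $X$-length of $\Gamma$ is at least $\int|u\cdot x'|\,dt$.

(ii) If $\Gamma$ is continuous and has a modulus $\mu$ on $X$, its $X$-length is at most $4\int\mu\,dt$.

*Proof.* (i) Fix $t$. For some $\tau>0$ the open ball of radius $\tau$ about $x(t)+\tau u(t)$ misses $\Gamma(t)$. Therefore

$$\rho_X(\Gamma(t),\Gamma(t+h))\ge\tau-|x(t+h)-x(t)-\tau u(t)|=h\,u(t)\cdot x'(t)+o(h),$$

where $h$ may have either sign. If the length is finite, the length up to time $t$ is thus a nondecreasing function whose derivative is almost everywhere at least $|u\cdot x'|$.

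(ii) Divide a subinterval $I$ into equal parts of length $h$. In the $i$th part choose a point $s_i$ at which $\mu$ does not exceed its mean over that part. Since $|s_{i+1}-s_i|\le2h$, summation of (1.3) bounds the distance between the first and last of the sets $\Gamma(s_i)$ by $4\int_I\mu$. Let $h\to0$, and then sum over the intervals $I$ of a partition. ∎

*Proof of theorem 2.1, first part.* Since $p>1$, (b) implies (c). We show that if (a) fails, then both (c) and (d) fail.

Suppose first that $S$ is discontinuous. As $d_S$ is 1-Lipschitzian in $w$, some function $d_S(\cdot,w)$ is discontinuous at a point $\bar a$. Curve selection gives $\eta>0$ and an analytic curve $\gamma:[0,1]\to A$ with $\gamma(0)=\bar a$ and

$$|d_S(\gamma(\varepsilon),w)-d_S(\bar a,w)|\ge\eta\quad\text{for }\varepsilon>0.$$

Take a $C^\infty$ function $\varepsilon:[0,1]\to[0,1]$ that is alternately zero and positive on the intervals $(1/(j+1),1/j)$. Let $c(t)=\gamma(\varepsilon(t))$ and $X=\{w\}$. The $X$-length is infinite. At a junction $t$ of two of the intervals, any modulus satisfies $\mu(t-h)+\mu(t+h)\ge\eta/(2h)$ for small $h>0$, so it is not integrable.

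Suppose next that $S$ is continuous but Thom's condition fails at $\bar a$. Take the curve $(x(s),u(s))$ of lemma 2.2. For $0<\varepsilon<1$, select semialgebraically a point

$$(a(\varepsilon,s),x(\varepsilon,s),u(\varepsilon,s))\in\Lambda_0$$

within distance $\varepsilon$ of $(\bar a,x(s),u(s))$. By (S2), after replacing $\varepsilon$ by a power and making an affine change of $s$, we may assume this mapping is analytic near $[0,\varepsilon_0]\times[-1,1]$. At $\varepsilon=0$ it equals $(\bar a,x(s),u(s))$. For small $\varepsilon_0$ we therefore have $|u\cdot\partial x/\partial s|\ge\eta>0$ on the rectangle. Put

$$\varepsilon(t)=\varepsilon_0e^{-1/t},\qquad s(t)=\sin(1/t),\qquad c(t)=a(\varepsilon(t),s(t)),\qquad c(0)=\bar a.$$

Because $a(\varepsilon,s)-\bar a$ is $\varepsilon$ times an analytic mapping, $c$ is $C^\infty$ on $[0,1]$. Along this path

$$|u\cdot dx/dt|\ge\eta|s'(t)|-C\varepsilon'(t),$$

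and the right side has infinite integral. Let $X$ be a compact set containing all the points $x(\varepsilon,s)$. By lemma 2.3 the $X$-length is infinite, and there is no integrable modulus on $X$. ∎

## 3. PASSAGE FROM SEMIALGEBRAIC ARCS TO SMOOTH PATHS

For sufficiency we need a way of carrying bounds on speed from semialgebraic arcs over to smooth paths. We begin with a scalar estimate. For linear $\theta$ it is due to Ghisi and Gobbino [7]. The use of Taylor polynomials to bring semialgebraic bounds to bear on smooth mappings is Yomdin's method [20].

LEMMA 3.1. Let $\theta:R^N\to R$ be Lipschitzian and semialgebraic, let $k\ge2$, and let $L>0$. There is a constant $K$ with the following property. If $c:[0,1]\to R^N$ is $C^k$ with $|c'|\le L$ and $|c^{(k)}|\le L$, and $g=\theta\circ c$, then for every $\lambda>0$ the set

$$E=\{t\in(0,1)\mid g'(t)\text{ exists and }|g'(t)|>\lambda|g(t)|^{1/p}\}$$

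has measure at most $K\lambda^{-p}$.

*Proof.* By rescaling, assume that $L=1$ and that $\theta$ is 1-Lipschitzian. Put $\kappa=2k+2$.

*Step 1.* For $s\in[0,1]$ and $y\in R$, let $T(s,y)$ consist of the points $t\ne s$ in $(0,1)$ at which $g'$ exists and

$$|g(t)-y|\le\tau^k,\qquad|g'(t)|\ge\kappa\tau^{k-1},\qquad\text{where }\tau=|t-s|.$$

We claim that the distances $\tau$ of these points from $s$ meet at most $Q$ of the intervals $(2^{-i-1},2^{-i}]$, where the integer $Q$ is independent of $c$, $s$ and $y$.

Let $P$ be the Taylor polynomial of $c$ at $s$ of degree $k-1$. Then $|c-P|\le\tau^k$ and $|c'-P'|\le\tau^{k-1}$. The one-sided directional derivatives $\theta'(a;\xi)$ exist, are semialgebraic, and are 1-Lipschitzian in $\xi$. Hence $T(s,y)$ lies in the set $T'$ of points $t\in(0,1)\setminus\{s\}$ for which some $b\in B$ satisfies

$$|\theta(P(t)+\tau^kb)-y|\le\tau^k,\qquad|\theta'(P(t)+\tau^kb;P'(t))|\ge(2k+1)\tau^{k-1}.$$

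The sets $T'$ form a family with parameters $(s,y,P)$. Select $b=b(t)$ on $T'$, and define $e(t)\in[-1,1]$ by

$$\theta(P(t)+\tau^kb(t))=y+\tau^ke(t).$$

Differentiation gives, at all but finitely many points of $T'$,

$$(2k+1)\tau^{k-1}\le|(\tau^kb)'|+|(\tau^ke)'|\le2k\tau^{k-1}+\tau^k(|b'|+|e'|).$$

Thus $\int_{T'}dt/\tau\le\int_{T'}(|b'|+|e'|)\le C$ by (S1). Since $T'$ has a bounded number of components, the claim follows.

*Step 2.* For each $y$, an interval of length $r$ contains at most $4^Q$ points of $(0,1)$ at which $g=y$ and $|g'|\ge\kappa r^{k-1}$.

Suppose $Z_0$ is a larger finite set of such points. Given $Z_i$, divide its convex hull into four equal intervals, and let $Z_{i+1}$ be its intersection with one that contains the most points. Each of $Z_0,\dots,Z_Q$ has at least two points. Fix $s\in Z_Q$, and let $r_i>0$ be the greatest distance from $s$ to a point of $Z_i$. Then

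$$r_{i+1}\le\tfrac14\operatorname{diam}Z_i\le\tfrac12r_i.$$

So $r_0,\dots,r_Q$ lie in different intervals of step 1. This is impossible, because $Z_0\setminus\{s\}\subset T(s,y)$.

*Step 3.* For $t\in E$, let $r(t)$ be the largest integer power of 2 with $\kappa r(t)^{k-1}\le|g'(t)|$. Since $|g'|\le1$, we have $r(t)<1$. Moreover

$$|g(t)|\le C_0\lambda^{-p}r(t)^k,\qquad C_0=2^k\kappa^p.\tag{3.1}$$

We may assume $C_0\lambda^{-p}\le4^{-k}$, since otherwise the bound $|E|\le1$ suffices. Let $\mathcal J$ be the collection of half-open dyadic intervals $J\subset[0,1]$ for which $E_J=\{t\in E\cap J\mid r(t)=|J|\}$ is nonempty. The area formula, step 2 and (3.1) give

$$\kappa|J|^{k-1}|E_J|\le\int_{E_J}|g'|\le2\cdot4^QC_0\lambda^{-p}|J|^k.$$

Hence $|E|\le C\lambda^{-p}\sum_{J\in\mathcal J}|J|$.

To bound the sum, choose $t_J\in E_J$ and put $J^*=\{s\in J\mid|s-t_J|\ge|J|/4\}$. Then $|J^*|\ge|J|/2$. If $s\in J^*$, then $t_J\in T(s,0)$ by (3.1), and $|J|/4\le|s-t_J|\le|J|$. By step 1, no point belongs to more than $3Q$ of the sets $J^*$. Therefore $\sum|J|\le6Q$. ∎

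The speed of a moving set is a supremum of infinitely many derivatives, so it calls for a more general object than a function. By a *gauge* on $R^N$ we mean a semialgebraic function $\omega:R^N\times R^N\to[0,\infty]$ such that $\omega(a,\cdot)$ is a seminorm for every $a$, possibly with infinite values, and is zero for $a$ outside a bounded set.

A *family of arcs* is a family of mappings $\sigma:T\to R^N$, with $T\subset[0,1]$ depending on the member, whose derivatives have a common bound wherever they exist. A gauge has *order $k$ on the family* if

$$|\{t\in T\mid\omega(\sigma(t),\sigma'(t))>\lambda\}|\le C\lambda^{-p}\tag{3.2}$$

for all members and all $\lambda>0$. It then has every larger order on that family. We say that $\omega$ has *finite order* if it has some order on each family of arcs. It has *order $k$* if the same $k$ serves for all families.

THEOREM 3.2. Let $\omega$ be a gauge of finite order. There is an integer $k\ge2$, and for each $L$ a constant $K$, such that

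$$|\{t\in[0,1]\mid\omega(c(t),c'(t))>\lambda\}|\le K\lambda^{-p}$$

for all $\lambda>0$ and all $C^k$ paths $c$ with $|c'|\le L$ and $|c^{(k)}|\le L$. If $\omega$ has order $k$, this value of $k$ can be used.

*Proof.* We shall find $k$ and finitely many Lipschitzian semialgebraic functions $\theta_i$ on $R^N$ such that every Lipschitzian path $c$ satisfies

$$\omega(c,c')\le C\sum_i|g_i|^{-1/p}|g_i'|\quad\text{a.e.},\qquad g_i=\theta_i\circ c.\tag{3.3}$$

Terms with $g_i(t)=0$ are omitted. The theorem then follows from lemma 3.1. Notice that $k$ may be increased in any term of (3.3), at the cost of changing $C$, because $\theta_i$ is bounded on the set where $\omega(a,\cdot)\ne0$. We argue by induction on $N$, the case $N=0$ being trivial.

*Step 1.* Let $\omega$ have order $k$ on the family of unit-speed segments parallel to the coordinate axes. The functions $\omega_j(a)=\omega(a,e_j)$ are then finite off a nowhere dense set. Choose a nonempty, compact, nowhere dense semialgebraic set $\Sigma$ such that, on each component of its complement, every $\omega_j$ is finite and $C^1$, and $\partial\omega_j/\partial a_j$ has constant sign, possibly zero.

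Let $r=\operatorname{dist}(\Sigma,a)>0$. On one of the segments $a\pm[0,r)e_j$ we have $\omega_j\ge\omega_j(a)$. So (3.2) gives $\omega_j(a)\le C\min(r,1)^{-1/p}$. As $r$ is bounded where $\omega_j\ne0$, it follows that

$$\omega(a,\xi)\le C\operatorname{dist}(\Sigma,a)^{-1/p}|\xi|\quad\text{for }a\notin\Sigma.$$

Cover $\Sigma$ by graphs as in (S3), and let $h_i(a)$ be the signed height of $a$ above the $i$th graph, in the coordinates of that graph. On the set where $|h_i|=\min_j|h_j|$ we have $|h_i|\le C\operatorname{dist}(\Sigma,\cdot)$. Multiplying $\omega$ by the characteristic function of this set gives a gauge that still satisfies (3.2). The sum of these gauges is at least $\omega$, so we may treat them separately.

We may thus assume that $a=(z,a_N)$, that $h(a)=a_N-\zeta(z)$ with $\zeta$ Lipschitzian and semialgebraic, and that

$$\omega(a,\xi)\le C|h(a)|^{-1/p}|\xi|\quad\text{whenever }h(a)\ne0.\tag{3.4}$$

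*Step 2.* Partition $R^{N-1}$ into finitely many semialgebraic $C^1$ manifolds on which $\zeta$ is $C^1$. Let $D\zeta(z)$ be the gradient along the manifold containing $z$. It is bounded, and $(\zeta\circ z)'=D\zeta(z)\cdot z'$ almost everywhere along any Lipschitzian curve $z(t)$. Define a gauge on $R^{N-1}$ by

$$\bar\omega(z,\xi)=\sup_{h\in R}\omega\big((z,\zeta(z)+h),\,(\xi,D\zeta(z)\cdot\xi)\big).$$

Write a Lipschitzian path as $c=(z,\zeta(z)+h)$. Almost everywhere $c'=(z',D\zeta(z)\cdot z')+h'e_N$, and $h'=0$ almost everywhere on $\{h=0\}$. By (3.4),

$$\omega(c,c')\le\bar\omega(z,z')+C|h|^{-1/p}|h'|\quad\text{a.e.},$$

with the last term omitted where $h=0$. This term has the form required in (3.3). It remains to show that the induction hypothesis applies to $\bar\omega$.

*Step 3.* Take a family of arcs $z$ in $R^{N-1}$, and regard $\lambda>0$ as a further parameter. On $T_\lambda=\{t\mid\bar\omega(z,z')>\lambda\}$ select $h(t)$ so that $\sigma=(z,\zeta(z)+h)$ satisfies

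$$\omega\big(\sigma,(z',D\zeta(z)\cdot z')\big)>\lambda.$$

Then $|h|\le C\lambda^{-p}$ by (3.4). Applying (S1) to $h$ and to $|h|^{1/k}$, we obtain

$$\int_{T_\lambda}|h'|\le C\lambda^{-p},\qquad\int_{T_\lambda}\omega(\sigma,h'e_N)\le C\int_{\{h\ne0\}}|h|^{-1/p}|h'|\le C\lambda^{1-p}.$$

Let $T^*$ be the part of $T_\lambda$ on which $|h'|\le1$ and $\omega(\sigma,h'e_N)\le\lambda/2$. Chebyshev's inequality gives $|T_\lambda\setminus T^*|\le C\lambda^{-p}$.

The restrictions of the mappings $\sigma$ to $T^*$ form a family of arcs in $R^N$, and $\omega(\sigma,\sigma')>\lambda/2$ almost everywhere on $T^*$. If $\omega$ has order $k^*$ on this family, then $\bar\omega$ has order $\max(k,k^*)$ on the given one. Thus $\bar\omega$ has finite order, and it has order $k$ if $\omega$ does. ∎

*Remark* 3.3. Inequality (3.3) bounds a gauge by derivatives of radicals. A reduction to radicals is also the strategy of [15], where it is carried out for roots of polynomials by resolution of singularities.

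## 4. SUFFICIENCY OF THE CRITERION

Assume throughout this section that $S$ is continuous, and fix an open ball $W$ containing the compact set $X$. We construct a gauge that bounds the speed of $S$ as seen from $W$.

Take a cylindrical decomposition of $A\times W$ into smooth semialgebraic cells on each of which $d_S$ is $C^1$. The projections $Y$ of the cells partition $A$. Call a cell over $Y$ *full* if it is open in $Y\times R^n$. For $a\in Y$, let $W(a)$ consist of the points $w$ for which $(a,w)$ lies in a full cell. Then $W\setminus W(a)$ has measure zero. With $\nabla_Y$ denoting the gradient in $a$ along $Y$, put

$$\omega(a,\xi)=\sup_{w\in W(a)}|\nabla_Yd_S(a,w)\cdot\xi|\quad\text{for }a\in Y,\tag{4.1}$$

and $\omega(a,\cdot)=0$ for $a\notin A$. This is a gauge.

LEMMA 4.1. For every $C^1$ path $c:[t_0,t_1]\to A$ and every $w\in W$,

$$|d_S(c(t_1),w)-d_S(c(t_0),w)|\le\int_{t_0}^{t_1}\omega(c,c')\,dt.$$

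*Proof.* By Fubini's theorem, almost every $w\in W$ belongs to $W(c(t))$ for almost every $t$. By continuity it suffices to consider such $w$.

Let $f(t)=d_S(c(t),w)$, and for each cell $Z$ let $T_Z=\{t\mid(c(t),w)\in Z\}$. On $T_Z$ the function $f$ is locally the restriction of a $C^1$ function. If $Z$ is not full, then $T_Z$ has measure zero, and hence so does $f(T_Z)$. If $Z$ is full, the derivative of the local extension equals $\nabla_Yd_S(c,w)\cdot c'$ at every nonisolated point of $T_Z$. In either case $|f(T_Z)|\le\int_{T_Z}\omega(c,c')$.

Since $f$ is continuous, the sets $f(T_Z)$ cover the interval between $f(t_0)$ and $f(t_1)$. Summation over $Z$ completes the proof. ∎

LEMMA 4.2. Let a family of arcs $\sigma$ be given. For each member and each $\lambda>0$, the set $\{t\mid\omega(\sigma,\sigma')>\lambda\}$ splits into a bounded number of points and open intervals $I$, with $C^2$ curves $x(t),u(t)$ on each $I$ such that

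$$(\sigma(t),x(t),u(t))\in\Lambda_0,\qquad|x(t)|\le C,\qquad|u(t)\cdot x'(t)|>\lambda.\tag{4.2}$$

These intervals and curves form a family.

*Proof.* Select $w(t)\in W(\sigma(t))$ with $|\nabla_Yd_S(\sigma,w)\cdot\sigma'|>\lambda$, and a nearest point $x(t)$ of $S(\sigma(t))$ to $w(t)$. The points $x(t)$ are bounded, because $d_S$ is bounded on $A\times W$. Split the domain so that on each interval the curves are $C^2$ and $(\sigma,w)$ stays in one full cell.

We have $d_S(\sigma,w)>0$, since the gradient of a nonnegative $C^1$ function vanishes at its zeros. So $u=(w-x)/|w-x|$ is a unit proximal normal. The function $|\cdot-x|-d_S(\sigma,\cdot)$ has a minimum at $w$, whence $\nabla_wd_S(\sigma,w)=u$. Differentiating $d_S(\sigma,w)=|w-x|$ gives

$$\nabla_Yd_S\cdot\sigma'+u\cdot w'=u\cdot(w'-x').$$

Thus $\nabla_Yd_S\cdot\sigma'=-u\cdot x'$, and (4.2) follows. ∎

THEOREM 4.3. If $S$ is continuous and satisfies Thom's condition at every point of $A$, the gauge (4.1) has finite order.

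*Proof.* Fix a family of arcs. For $0<r\le1$, let $\Phi(r)$ be the supremum of $\lambda|I|$ over all members, all $\lambda>0$ and all intervals $I$ of lemma 4.2 with $|I|\le r$. An empty supremum is taken as zero. The function $\Phi$ is semialgebraic. It is bounded, since $\lambda|I|\le\int_I|x'|\le C$ by (S1).

We claim that $\Phi(r)\to0$ as $r\to0$. Suppose not. Since $u\cdot x'$ has constant sign on each interval, there are then $\eta>0$ and curves $(\sigma_j,x_j,u_j)$ as in (4.2) with

$$|I_j|\to0,\qquad\Big|\int_{I_j}u_j\cdot x_j'\,dt\Big|\ge\eta.$$

The speeds of the $\sigma_j$ are bounded, so along a subsequence their images shrink to a point $\bar a\in A$. The curves $(x_j,u_j)$ have bounded length by (S1). Parametrize them on $[0,1]$ proportionally to arc length, which leaves the integrals unchanged.

Along a further subsequence these curves converge uniformly to a Lipschitzian curve $(x,u)$ in $\Lambda(\bar a)$, and $x_j'\to x'$ weakly in $L^2$. Therefore $|\int_0^1u\cdot x'|\ge\eta$.

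On the other hand, continuity of $S$ gives $x(s)\in S(\bar a)$. For almost every $s$, the vector $x'(s)$ is tangent to the manifold of (2.1) containing $x(s)$. Hence $u\cdot x'=0$ almost everywhere. This contradiction proves the claim.

Being semialgebraic, $\Phi$ now satisfies $\Phi(r)\le Cr^{1/k}$ for some integer $k\ge2$. For every interval of lemma 4.2 this gives $\lambda|I|\le C|I|^{1/k}$, that is, $|I|\le C\lambda^{-p}$. The number of intervals is bounded, so (3.2) holds. ∎

*Proof of theorem 2.1, second part.* Assume (a), and fix $X$. By theorem 4.3, theorem 3.2 applies to the gauge (4.1). Let $k$ be the integer that it provides. Along a $C^k$ path $\omega(c,c')$ is integrable, so lemma 4.1 gives (d).

For a $C^k$ mapping $c:V\to A$, put

$$G(v)=\sum_{j=1}^d\omega\big(c(v),\partial c(v)/\partial v_j\big),$$

and let $G=0$ off $V$. Theorem 3.2 and Fubini's theorem give $|\{G>\lambda\}|\le K\lambda^{-p}$, with $K$ depending only on the quantities named in theorem 2.1. In particular $G$ is integrable.

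By lemma 4.1, each function $d_\Gamma(\cdot,w)$ with $w\in W$ is absolutely continuous on almost every coordinate line, and its gradient has norm at most $G$ almost everywhere. The pointwise inequality for Sobolev functions (see [8]) yields

$$|d_\Gamma(v_1,w)-d_\Gamma(v_2,w)|\le C_d\big(G^*(v_1)+G^*(v_2)\big)|v_1-v_2|$$

for $v_1,v_2$ outside a null set, where $G^*$ is the Hardy–Littlewood maximal function of $G$. One null set serves for a countable dense set of points $w$, and hence for all $w\in W$.

Let $\mu=\infty$ on this null set and $\mu=C_dG^*$ elsewhere. Then (1.3) holds. The maximal operator is bounded on weak $L^p$ for $1<p<\infty$, so (2.2) holds as well. ∎

## 5. CLASSES AND OPERATIONS COVERED BY THE CRITERION

In [18, corollary 3.3] the sub-Lipschitzian property is derived from a constraint qualification at every feasible point. For the property in the mean, finitely many points may be excepted, provided continuity is retained.

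THEOREM 5.1. Let

$$S(a)=\{x\mid f_i(a,x)\le0\ \ (1\le i\le s),\quad f_i(a,x)=0\ \ (s<i\le m)\}$$

with polynomials $f_i$, and suppose $S$ is nonempty-valued and continuous on $A$. Suppose that for each $a\in A$ the Mangasarian–Fromovitz condition holds at all but finitely many $x\in S(a)$: the relations

$$\sum_iy_i\nabla_xf_i(a,x)=0,\qquad y_i\ge0\ \text{ and }\ y_if_i(a,x)=0\ \text{ for }i\le s$$

force $y=0$. Then $S$ has the properties in theorem 2.1.

*Proof.* Partition $S(a)$ into semialgebraic $C^1$ manifolds on which the set of active constraints is constant, making each exceptional point a manifold by itself. At those points (2.1) is trivial.

Let $x\in M$ be any other point, and let $(a_j,x_j,u_j)\in\Lambda_0$ converge to $(a,x,u)$. Write the Fritz John conditions for the nearest point problems solved by the $x_j$, normalize the multipliers, and pass to a convergent subsequence. This gives

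$$y_0u=\sum_{i=1}^my_i\nabla_xf_i(a,x),\qquad(y_0,y)\ne0,$$

where $y$ satisfies the sign and complementarity conditions. The qualification forces $y_0\ne0$. Every active constraint function vanishes on $M$, so $u\perp T_xM$. ∎

For convex sets no qualification is needed at any point.

THEOREM 5.2. A convex-valued $S$ has the properties in theorem 2.1 if and only if it is continuous. Suppose moreover that for an integer $q\ge2$ and every compact $X$ there is a constant $C_X$ with

$$\rho_X(S(a),S(b))\le C_X|a-b|^{1/q}\quad\text{for all }a,b\in A.\tag{5.1}$$

Then property (b) holds with

$$k=2q-1,\qquad p=\frac{2q-1}{2q-2}.$$

*Proof.* If $(a,x,u)\in\Lambda_0$, convexity gives

$$u\cdot(z-x)\le d_S(a,z)\quad\text{for all }z\in R^n.\tag{5.2}$$

When $S$ is continuous, this inequality extends to $\operatorname{cl}\Lambda_0$. For $(x,u)\in\Lambda(a)$, the function $z\mapsto u\cdot z$ then attains its maximum over $S(a)$ at $x$. So (2.1) holds for every manifold in $S(a)$. This proves the first assertion.

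For the second it suffices, by theorem 3.2 and the last proof of Section 4, to show that the gauge (4.1) has order $2q-1$. Consider an interval $I$ of lemma 4.2, of length $\ell$. By (S1) and Chebyshev's inequality, $|x'|\le C/\ell$ on at least half of $I$, and hence on a subinterval of length at least $\ell/C$. Repeating the argument with $x'$ in place of $x$, we find a subinterval $I'$ with

$$|I'|\ge\ell/C,\qquad|x'|\le C/\ell\ \text{ and }\ |x''|\le C/\ell^2\ \text{ on }I'.$$

In particular $\lambda\le C/\ell$. Let $t$ be the midpoint of $I'$, and take $h=\pm\beta\lambda\ell^2$ with the sign of $u(t)\cdot x'(t)$. If the constant $\beta>0$ is small enough, then $t+h\in I'$ and

$$u(t)\cdot(x(t+h)-x(t))\ge\lambda|h|-Ch^2/\ell^2\ge\lambda|h|/2.$$

By (5.2) and (5.1), the left side is at most $C|h|^{1/q}$. Hence $\lambda^q|h|^{q-1}\le C$, and so $\lambda^{2q-1}\ell^{2q-2}\le C$. This is the required bound $\ell\le C\lambda^{-p}$. ∎

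Both exponents are best possible.

THEOREM 5.3. Let $q\ge2$ be an integer and $k=2q-1$. There is a bounded, convex-valued semialgebraic multifunction $S:[-1,1]^2\rightrightarrows R^2$ satisfying (5.1), with the following properties for any compact $X$ containing its values:

(i) $S\circ c$ has infinite $X$-length for some path $c$ that is of class $C^{k-1,\beta}$ for every $\beta<1$;

(ii) for some $C^\infty$ path $c$, no modulus for $S\circ c$ on $X$ belongs to $L^s$ for any $s>p$.

*Proof.* For $a\ne0$ put $r=\max(|a_1|,|a_2|)$, $\xi=a_1/r$ and $\delta=r^{1/k}$. Define

$$\psi_a(y)=\max\{0,\delta^2-(y-\xi)^2\},\qquad S(a)=\{(y,z)\mid|y|\le2,\ y^2+\psi_a(y)\le z\le5\},$$

with $\psi_0=0$. These sets are convex, because $y^2+\psi_a(y)=\max\{y^2,\,2\xi y-\xi^2+\delta^2\}$.

The Hausdorff distance between $S(a)$ and $S(b)$ is at most $\sup|\psi_a-\psi_b|$. Let $\eta=|a-b|$, and let $r$ be the larger of the two maximum norms. If $\eta\ge r^{2q/k}/2$, then $\sup|\psi_a-\psi_b|\le r^{2/k}\le(2\eta)^{1/q}$. Otherwise the maximum norm stays in $[r/2,r]$ on the segment from $a$ to $b$. There $\psi_a(y)$ is Lipschitzian in $a$ with constant $Cr^{1/k-1}$, and

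$$r^{1/k-1}\eta=r^{2/k}\big(\eta/r^{2q/k}\big)\le\eta^{1/q}.$$

Thus (5.1) holds.

On the segment $H_r=[-r,r]\times\{r\}$ the number $\delta$ is constant, while $\xi$ runs over $[-1,1]$. The point $x=(\xi+\delta/2,\ \xi^2+\xi\delta+\delta^2)$ of $S(a)$ has the unit normal $u=(2\xi,-1)/\sqrt{1+4\xi^2}$, and $|u\cdot dx/d\xi|\ge\delta/\sqrt5$. By lemma 2.3(i), a traversal of $H_r$ contributes at least $r^{1/k}/2$ to the length.

(i) Let $\gamma$ be a $C^\infty$ path in the square that traverses $H_1$ and vanishes near both ends of $[0,1]$. Take disjoint intervals $[t_j,t_j+\ell_j]\subset[0,1]$, for $j\ge2$, with $\ell_j$ proportional to $1/(j\log^2j)$. Put $c(t)=j^{-k}\gamma((t-t_j)/\ell_j)$ on these intervals and $c=0$ elsewhere. The path has the stated smoothness, since $j^{-k}\ell_j^{-(k-1+\beta)}\to0$ for $\beta<1$. The length is at least $\sum1/(2j)=\infty$.

(ii) Let $\chi:R\to[0,1]$ be $C^\infty$, supported in $(-1/4,1/4)$, and equal to 1 near 0. With $r_j=2^{-j^3}$, put

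$$c(t)=\sum_{j\ge1}2^{-j^2}\chi(2^jt-1)\,(t-2^{-j},\,r_j).$$

This path is $C^\infty$. For large $j$ it traverses $H_r$, with $r=r_j^{1+1/j}$, during a time interval of length $2r_j$. If a modulus belongs to $L^s$, then lemma 2.3(ii) and Hölder's inequality give $r_j^{(1+1/j)/k}\le Cr_j^{1-1/s}$. Letting $j\to\infty$, we get $s\le p$. ∎

COROLLARY 5.4. Let $f_1,\dots,f_m$ be convex polynomials on $R^n$, and let $c:V\to R^m$ be $C^\infty$. If

$$\Gamma(v)=\{x\mid f_i(x)\le c_i(v)\text{ for }i=1,\dots,m\}$$

is nonempty for every $v\in V$, then $\Gamma$ is sub-Lipschitzian in the mean.

*Proof.* The multifunction $S(a)=\{x\mid f_i(x)\le a_i\text{ for all }i\}$ has closed graph. It is lower semicontinuous relative to its domain [2, Section 3.2]. That domain is closed, because feasible convex polynomial programs attain their infima when these are finite [3]. Apply theorem 5.2 with $A$ the intersection of the domain and a closed ball containing $c(V)$. ∎

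Each of the equivalent conditions in theorem 2.1 is suited to different operations, and the equivalence lets us combine them.

COROLLARY 5.5. Let $S,S_1,S_2:A\rightrightarrows R^n$ be bounded and semialgebraic, with nonempty closed values.

(i) If $S$ is continuous, then $a\mapsto\operatorname{co}S(a)$ has the properties in theorem 2.1.

(ii) If $S_1$ and $S_2$ have these properties, so do $S_1\cup S_2$, $S_1\times S_2$, $S_1+S_2$, and $a\mapsto F(a,S_1(a))$ for any Lipschitzian semialgebraic mapping $F$.

(iii) If $S$ has these properties, so does $S\circ\varphi$ for any continuous semialgebraic mapping $\varphi$ from a compact semialgebraic set into $A$.

*Proof.* In (i) the convex hull is continuous, and it is semialgebraic by Carathéodory's theorem. So theorem 5.2 applies. The operations in (ii) preserve finiteness of length in the Hausdorff metric, and hence property (d). In (iii), the set of limiting pairs $(x,u)$ for $S\circ\varphi$ at a point $b$ is contained in $\Lambda(\varphi(b))$, so property (a) is preserved. ∎

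*Remark* 5.6. In [18, theorem 4.16] the convex hull inherits Lipschitz continuity from the original multifunction. In corollary 5.5(i) it gains a property that the original may lack. Part (ii) shows that, among bounded continuous semialgebraic multifunctions, the validity of Thom's condition throughout $A$ is invariant under semialgebraic bi-Lipschitzian changes of the variable $x$.

*Remark* 5.7. Let $S$ be bounded, continuous and convex-valued, and let $c$ be a $C^\infty$ path in $A$. Theorems 5.2, 4.3 and 3.2, with lemma 4.1, show that $\Gamma=S\circ c$ is absolutely continuous in the Hausdorff metric. By Moreau's theorem [14], the sweeping process $-x'(t)\in N_{\Gamma(t)}(x(t))$ therefore has a unique absolutely continuous solution from each point of $\Gamma(0)$. No Slater condition is required.
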